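\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algo}{Algorithm}
\renewcommand\thesection{S-\arabic{section}}
\numberwithin{equation}{section}
\numberwithin{algo}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\e}{\epsilon}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\surf}{\operatorname{surf}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cL}{\mathcal L}

\title{\bf Counting and Sampling the Lattice Points of a Convex Body with Additive TMCMC}
\author{Claude}
\date{Autonomous unpublished manuscript}

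\begin{document}
\maketitle

We write DB for the supplement by Dutta and Bhattacharya \cite{DB}, and TMCMC for their
transformation-based Markov chain Monte Carlo. DB study the change in a log-concave density under
the move $x\to x+\e z$, where $z$ is a vector of random signs. In their last section they propose a
version of this move on $\Z^k$, but give no rate of convergence. We obtain the rate without assuming
smoothness or strong convexity. The same move also determines when the lattice points of an arbitrary
convex body $K\subset\R^k$ can be counted and sampled. There are three main results.

\begin{itemize}
\item[(i)] The number of lattice points of $K$ is $(1+O(s))\vol(K)$ as soon as
$s=\surf(K)/\vol(K)\le 1/2$, with a constant free of the dimension (Theorem \ref{thm:count}).
An inscribed ball of radius $2k$ therefore suffices. The condition of Kannan and Vempala \cite{KV}
asks for radius of order $k\sqrt{\log m}$ when there are $m$ facets, and rounding arguments for
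general bodies ask for $k^{3/2}$.
\item[(ii)] For every convex potential with Lipschitz constant at most one, the spectral gap of the
chain of DB is at least a universal constant times the squared step size divided by the Poincar\'e
constant of the continuous target (Theorem \ref{thm:gap}).
\item[(iii)] For inscribed radius $r$ between $C\sqrt k$ and $k$, the worst-case number of membership
queries needed to sample a lattice point is $\exp\{\Theta(k^2/r^2)\}$, up to polynomial factors
(Theorem \ref{thm:query}). The threshold for polynomial cost is thus $r\asymp k/\sqrt{\log k}$.
\end{itemize}

The letters $c,C$ denote positive universal constants, which may change from line to line and have
not been optimized. The Euclidean norm is $|\cdot|$ and its closed unit ball is $B$. The vector $z$ is
uniform on $\{-1,1\}^k$ and independent of everything else. We write $G(K)=\#(K\cap\Z^k)$.

\section{Lattice TMCMC algorithm with a single $\e$}
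\label{sec:algo}

Let $V:\R^k\to\R$ be convex and $\Lambda$-Lipschitz, with $e^{-V}$ integrable. Such a function grows at
least linearly, so both
\[
S_V=\sum_{x\in\Z^k}e^{-V(x)}\qquad\text{and}\qquad I_V=\int_{\R^k}e^{-V(y)}\,dy
\]
are finite. Our target is $\pi=e^{-V}/S_V$ on $\Z^k$. Its continuous counterpart is
$\bar\pi=e^{-V}/I_V$. We fix a subgradient $g(x)$ of $V$ at each $x\in\Z^k$, so that $|g|\le\Lambda$.

Sign moves preserve the parities of the differences $x_i-x_j$. For this reason Section S-9 of DB mixes
them with moves of one coordinate. We use the following instance of their proposal.

\begin{algo}[Lattice TMCMC]\label{algo:tmcmc}
The input is a starting point in $\Z^k$ and an integer $N\ge1$. At the current state $x$:
\begin{enumerate}
\item Draw $\e$ uniformly from $\{1,\ldots,N\}$.
\item With probability $1/2$ put $x'=x+\e z$. Otherwise put $x'=x\pm\e e_i$, with the coordinate $i$ and
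the sign chosen uniformly.
\item Move to $x'$ with probability $\min\{1,\pi(x')/\pi(x)\}$, and otherwise stay at $x$.
\end{enumerate}
\end{algo}

We shall repeatedly use three standard facts. If $W$ has independent, mean-zero coordinates with values
in $[-m,m]$, then for all $x,v\in\R^k$,
\begin{equation}\label{eq:facts}
EV(x+W)\le EV(x+mz),\qquad Ee^{v\cdot W}\le e^{m^2|v|^2/2},\qquad \Var V(x+W)\le4m^2\Lambda^2 .
\end{equation}
For the first, round each $W_i$ to $\pm m$ without bias and apply Jensen's inequality. The second is
Hoeffding's lemma. The third follows from the Efron--Stein inequality, because resampling $W_i$ lowers
$V$ by at most $2m$ times the modulus of the $i$-th coordinate of a subgradient at $x+W$.

\section{Comparison of lattice sums with integrals via detailed balance}
\label{sec:count}

\subsection{Brief overview of known comparisons}

A lower bound free of the dimension is classical. Bokowski, Hadwiger and Wills \cite{BHW} proved that
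every convex body satisfies
\begin{equation}\label{eq:bhw}
G(K)\ge\vol(K)-\tfrac12\surf(K).
\end{equation}
The upper bound is harder, because lattice points may sit in sharp corners of $K$ and contribute almost
no volume. The usual remedy is to enlarge $K$ by a cube, as in
$G(K)\le\vol(K+[-\frac12,\frac12]^k)$. The discrete Brunn--Minkowski inequality of \cite{IYZ} has a
similar enlargement. This costs a constant factor if $K$ contains a ball of radius $k^{3/2}$. For
polytopes with $m$ facets, Kannan and Vempala \cite{KV} reduced the radius to order $k\sqrt{\log m}$, by
randomized rounding and a union bound over the facets. We know of no earlier bound that removes the
dependence on $m$.

These arguments control the neighbourhood of every lattice point. We control only that of a typical
lattice point. Convexity prevents a sign move from decreasing $V$ by much. By detailed balance, a sign
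move started from $\pi$ is then also unlikely to increase $V$ by much. The identity used for this step
is a form of the fluctuation relation familiar in statistical physics \cite{Crooks}.

\subsection{The energy change of a sign move}

Let $U$ be uniform on $[-\frac12,\frac12]^k$. For integers $m\ge1$ and $x\in\Z^k$ define
\[
\Gamma_m(x)=EV(x+mz)-V(x)\ge0,\qquad w(x)=Ee^{-V(x+U)} .
\]
The quantity $\Gamma_1$ can be as large as $\Lambda\sqrt k$, as it is at the origin when
$V(x)=\Lambda|x|$. The next lemma shows that it is typically of order $\Lambda^2$.

\begin{lemma}\label{lem:key}
We have
\begin{gather}
E_\pi e^{\Gamma_m}\le E_\pi e^{2m^2|g|^2}\le e^{2m^2\Lambda^2},\label{eq:gamma}\\
e^{-V(x)-\Gamma_1(x)/2}\le w(x)\le e^{-V(x)+\Lambda^2/8},\label{eq:w}\\
e^{-\Lambda^2/8}\le S_V/I_V\le\big(E_\pi e^{2|g|^2}\big)^{1/2}\le e^{\Lambda^2}.\label{eq:SI}
\end{gather}
\end{lemma}

\begin{proof}
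Let $X\sim\pi$ and $D=V(X+mz)-V(X)$. The map $(x,z)\mapsto(x+mz,-z)$ is an involution of
$\Z^k\times\{-1,1\}^k$. Hence
\[
Ee^{D}=\frac1{S_V}\sum_xEe^{V(x+mz)-2V(x)}=\frac1{S_V}\sum_xEe^{V(x)-2V(x+mz)}=Ee^{-2D}.
\]
Convexity gives $D\ge m\,g(X)\cdot z$, so the right side is at most $E_\pi e^{2m^2|g|^2}$ by
\eqref{eq:facts}. The left side is at least $E_\pi e^{\Gamma_m}$ by Jensen's inequality. This proves
\eqref{eq:gamma}.

By convexity and \eqref{eq:facts},
\[
EV(x+U)\le\tfrac12V(x)+\tfrac12EV(x+2U)\le V(x)+\tfrac12\Gamma_1(x).
\]
Jensen's inequality now gives the lower bound in \eqref{eq:w}. The upper bound follows from
$V(x+U)\ge V(x)+g(x)\cdot U$. Finally, $I_V=\sum_xw(x)$ and
$E_\pi e^{-\Gamma_1/2}\ge(E_\pi e^{\Gamma_1})^{-1/2}$. Summing \eqref{eq:w} therefore gives \eqref{eq:SI}.
\end{proof}

\subsection{A comparison free of the dimension}

Let $f$ be an upper semicontinuous log-concave function with $0<\int f<\infty$. For $0<u<\sup f$ the set
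$K_u=\{f\ge u\}$ is a convex body. Put
\[
s(f)=\frac1{\int f}\int_0^{\sup f}\surf(K_u)\,du .
\]
If $f=e^{-V}$ with $V$ finite, the coarea formula gives $s(f)=\int|\nabla V|f/\int f$. If $f$ is the
indicator of $K$, then $s(f)=\surf(K)/\vol(K)$. This is at most $k/r$ when $K$ contains a ball of
radius $r$.

\begin{theorem}\label{thm:count}
In every dimension, with $s=s(f)$,
\[
1-\frac s2\;\le\;\frac{\sum_{x\in\Z^k}f(x)}{\int_{\R^k}f}\;\le\;
\begin{cases}(1-\sqrt2\,s)^{-1}&\text{if }s<1/\sqrt2,\\[2pt] 2e^{4s^2}&\text{for every }s.\end{cases}
\]
In particular, every convex body containing a ball of radius $r\ge2k$ satisfies
$|G(K)/\vol(K)-1|\le5k/r$.
\end{theorem}

\begin{proof}
Since $\sum_xf(x)=\int G(K_u)\,du$, the lower bound follows by integrating \eqref{eq:bhw}.

For the upper bounds, let $K$ be any convex body. Apply Lemma \ref{lem:key} to
$V=\lambda\dist(\cdot,K)$, choosing $g=0$ on $K$. Put $p=1-\pi(K)$. Then
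\[
G(K)=(1-p)S_V\le(1-p)\big\{1+(e^{2\lambda^2}-1)p\big\}^{1/2}I_V .
\]
The factor in front of $I_V$ is always at most $e^{\lambda^2}$. When $\lambda=1/\sqrt2$ it is at most
$(1-p)(1+p)\le1$. Writing $\eta$ for either of these bounds, we obtain
\begin{equation}\label{eq:parallel}
G(K)\le\eta\int e^{-\lambda\dist(y,K)}\,dy=\eta\int_0^\infty\lambda e^{-\lambda t}\vol(K+tB)\,dt .
\end{equation}

Now put
\[
M(t)=\int\vol(K_u+tB)\,du=\int\max_{|y-x|\le t}f(y)\,dx .
\]
This is finite because $f$ decays exponentially. The last integrand is jointly log-concave in $(x,t)$,
so $M$ is log-concave on $[0,\infty)$ by Pr\'ekopa's theorem. By Steiner's formula $M$ is a polynomial
with $M'(0)=sM(0)$. Hence $M(t)\le e^{st}\int f$. Integrating \eqref{eq:parallel} over the level sets
gives, for $\lambda>s$,
\[
\sum_xf(x)\le\frac{\eta}{1-s/\lambda}\int f .
\]
The choices $\lambda=1/\sqrt2$ and $\lambda=2s$ give the two upper bounds. The last assertion follows
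from $s\le k/r\le1/2$.
\end{proof}

\section{Convergence properties of lattice TMCMC}
\label{sec:gap}

We begin with two definitions and a known theorem.

\begin{definition}[Spectral gap]
For a kernel $P$ reversible with respect to $\pi$, let
\[
\cE(\phi)=\tfrac12\sum_{x,x'}\pi(x)P(x,x')\{\phi(x')-\phi(x)\}^2 .
\]
Then $\gap(P)$ is the infimum of $\cE(\phi)/\Var_\pi\phi$ over bounded nonconstant $\phi$.
\end{definition}

\begin{definition}[Poincar\'e constant]
For a probability density $\rho$ on $\R^k$, $C_P(\rho)$ is the least constant such that
$\Var_\rho F\le C_P(\rho)E_\rho|\nabla F|^2$ for all Lipschitz $F$.
\end{definition}

Milman \cite{Milman} proved that every log-concave $\rho$ satisfies
\begin{equation}\label{eq:milman}
C_P(\rho)\le C\sup\{\Var_\rho F:\ F\text{ is $1$-Lipschitz}\}.
\end{equation}
Let $\sigma^2$ be the largest eigenvalue of the covariance matrix of $\bar\pi$.

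\subsection{Lipschitz log-concave targets}

\begin{theorem}\label{thm:gap}
Let $V$ be convex and $\Lambda$-Lipschitz with $e^{-V}$ integrable, and let $N\ge1$ be an integer with
$N\Lambda\le1$. The kernel $P$ of Algorithm \ref{algo:tmcmc} satisfies
\[
\frac{cN^2}{C_P(\bar\pi)}\le\gap(P)\le\frac{CN^2}{\sigma^2}.
\]
Moreover, for every bounded $\phi$,
\begin{equation}\label{eq:nn}
\Var_\pi\phi\le C\,C_P(\bar\pi)\sum_{i=1}^k\sum_x\pi(x)\{\phi(x+e_i)-\phi(x)\}^2 .
\end{equation}
\end{theorem}

The two bounds on the gap differ by at most a factor $C\log(k+1)$, since
$C_P(\bar\pi)\le C\sigma^2\log(k+1)$ by a theorem of Klartag \cite{Klartag}.

\begin{proof}
Let $\phi$ be bounded. After adding a constant we may assume $\phi\ge0$. For integers $j$ put
\begin{align*}
\cA_j&=\sum_xE\Big[\min\{\pi(x),\pi(x+jz)\}\{\phi(x+jz)-\phi(x)\}^2\Big],\\
\cC_j&=\sum_{i=1}^k\sum_x\pi(x)\{\phi(x+je_i)-\phi(x)\}^2 .
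\end{align*}
For $|j|\le16N$ the masses $\pi(x)$ and $\pi(x+je_i)$ agree up to a universal factor. Hence
\begin{equation}\label{eq:form}
\cE(\phi)\ge\frac cN\sum_{n=1}^N\Big(\cA_n+\frac{\cC_n}k\Big).
\end{equation}
Fix $n\in\{1,\ldots,N\}$ and put $\cC=\cC_n+n^{-1}\sum_{j=1}^n\cC_j$. Splitting a coordinate jump into
jumps of length $n$ and one remainder shows that
\begin{equation}\label{eq:split}
\cC_{16n}+\frac1n\sum_{|j|\le6n}\cC_j\le C\,\cC .
\end{equation}
In Steps 1 to 4 we prove that
\begin{equation}\label{eq:goal}
\Var_\pi\phi\le C\Big\{\frac{C_P(\bar\pi)}{n^2}\,\cA_n+\cC\Big\}.
\end{equation}
The Poincar\'e constant multiplies only the term for sign moves. This is the source of the gain over
coordinate updates.

\medskip\noindent
{\it Step 1: a smooth rounding.}
Let $b$ be the quadratic B-spline: $b(t)=\frac34-t^2$ for $|t|\le\frac12$, and
$b(t)=\frac12(\frac32-|t|)_+^2$ otherwise. It is an even $C^1$ probability density with
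\[
\sum_{j\in\Z}b(j-t)=1,\qquad\sum_{j\in\Z}j\,b(j-t)=t,\qquad b'^2\le2b .
\]
For $y\in\R^k$ and a residue class $\alpha\in\Z^k/2n\Z^k$, define
\[
\nu_{y,\alpha}(x)=\prod_{i=1}^kb\Big(\frac{x_i-y_i}{2n}\Big),\qquad x\in\alpha .
\]
This is a product probability measure with mean $y$. Its $i$-th coordinate takes at most three values,
all within $3n$ of $y_i$. The scores $\partial_{y_i}\log\nu_{y,\alpha}$ are independent and centred, with
variances at most $6/(2n)^2$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:score}
|\nabla_y\,\nu_{y,\alpha}(A)|\le 2/n\qquad\text{for every }A\subset\Z^k .
\end{equation}
Let $\nu_y$ be the average of $\nu_{y,\alpha}$ over uniform $\alpha$. It is again a product measure.

Put $H(y)=EV(y+5nz)$. This function is convex and $H\ge V$. Let $\rho=e^{-H}/I_H$, and let
$\hat\pi=\int\nu_y\,\rho(y)\,dy$. Then $\hat\pi(x)=I_H^{-1}Ee^{-H(x+\xi)}$, where $\xi$ has independent
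symmetric coordinates in $[-3n,3n]$. Write $\Gamma=\Gamma_{8n}$. Jensen's inequality and
\eqref{eq:facts} give
\[
e^{-V(x)-\Gamma(x)}\le Ee^{-H(x+\xi)}\le Ee^{-V(x+\xi)}\le e^{-V(x)+9/2}.
\]
By \eqref{eq:gamma}, $E_\pi\Gamma\le128$. Summing over $x$ therefore shows that
$cS_V\le I_H\le CS_V$, and hence
\begin{equation}\label{eq:hat}
c\,e^{-\Gamma}\pi\le\hat\pi\le C\pi .
\end{equation}
By \eqref{eq:SI} we also have $I_H\ge cI_V$, so $\rho\le C\bar\pi$. Thus
$\Var_\rho F\le C\Var_{\bar\pi}F$ for all $F$, and \eqref{eq:milman} gives
\begin{equation}\label{eq:rho}
C_P(\rho)\le C\,C_P(\bar\pi).
\end{equation}

\medskip\noindent
{\it Step 2: extension of $\phi$ by a trimmed mean.}
Fix a smooth nondecreasing function $\chi$ which equals $0$ on $[0,\frac13]$ and $1$ on $[\frac23,1]$.
Define
\[
F_\alpha(y)=\int_0^\infty\chi\big(\nu_{y,\alpha}(\phi>t)\big)\,dt,\qquad F=E_\alpha F_\alpha ,
\]
where $E_\alpha$ is the uniform average. Let $Q_\alpha(y)$ be the length of the interval
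$\{t:\frac13<\nu_{y,\alpha}(\phi>t)<\frac23\}$. By \eqref{eq:score},
\begin{equation}\label{eq:gradF}
|\nabla F(y)|^2\le Cn^{-2}E_\alpha Q_\alpha(y)^2 .
\end{equation}
Each of the events $\{\phi\ge F_\alpha(y)\}$ and $\{\phi\le F_\alpha(y)\}$ has
$\nu_{y,\alpha}$-probability at least $1/3$. So $\{F_\alpha(y)-t\}^2\le3E_{\nu_{y,\alpha}}(\phi-t)^2$ for
every real $t$. Taking $t=E_{\nu_y}\phi$ and averaging over $\alpha$ gives
\[
E_{\nu_y}\{\phi-F(y)\}^2\le4\Var_{\nu_y}\phi .
\]
Resampling one coordinate under $\nu_y$ moves it by at most $6n$, and each displacement has conditional
probability at most $1/n$. The Efron--Stein inequality, \eqref{eq:hat} and \eqref{eq:split} therefore give
\begin{equation}\label{eq:local}
\int\Var_{\nu_y}\phi\;\rho(y)\,dy\le C\,\cC .
\end{equation}
With $\bar F=E_\rho F$, we conclude from \eqref{eq:rho} and \eqref{eq:gradF} that
\begin{equation}\label{eq:hatvar}
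E_{\hat\pi}(\phi-\bar F)^2\le C\,\cC+\frac{C\,C_P(\bar\pi)}{n^2}\int E_\alpha Q_\alpha(y)^2\,\rho(y)\,dy .
\end{equation}

\medskip\noindent
{\it Step 3: sign moves control $Q_\alpha$.}
Given $y$ and $\alpha$, draw $X_0$ and $X_4$ independently from $\nu_{y,\alpha}$. In each coordinate they
differ by $0$, $\pm2n$ or $\pm4n$. Join them, independently in each coordinate, by a uniformly chosen
path of four steps $\pm n$. This gives points $X_0,\ldots,X_4$ whose successive differences lie in
$n\{-1,1\}^k$.

The four steps are exchangeable given the endpoints, so $EX_j=y$. The coordinates of $X_j-y$ are
independent and lie in $[-5n,5n]$. By \eqref{eq:facts}, $EV(X_j)\le H(y)$ and $\Var V(X_j)\le100$.
Chebyshev's inequality shows that the event
\[
\Omega=\{V(X_j)\le H(y)+70\ \text{ for }j=0,\ldots,4\}
\]
has probability at least $1-500/4900>8/9$. By the definition of $Q_\alpha$ and independence,
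$|\phi(X_4)-\phi(X_0)|\ge Q_\alpha(y)$ with probability at least $2/9$. Therefore
\begin{align}
e^{-H(y)}Q_\alpha(y)^2&\le9e^{-H(y)}E\big[\{\phi(X_4)-\phi(X_0)\}^2\,1_\Omega\big]\notag\\
&\le C\sum_{j=0}^3E\Big[\min\{e^{-V(X_j)},e^{-V(X_{j+1})}\}\{\phi(X_{j+1})-\phi(X_j)\}^2\Big].
\label{eq:path}
\end{align}

Let $\Pr_y$ be the law of the path when $\alpha$ is uniform. For every $x\in\Z^k$, $v\in\{-1,1\}^k$ and
$0\le j\le3$,
\[
\int_{\R^k}{\Pr}_y(X_j=x,\ X_{j+1}=x+nv)\,dy=2^{-k}.
\]
Indeed, the construction commutes with integer translations. So the integral does not depend on $x$, and
its sum over $v$ equals $\int_{[0,1)^k}\sum_{x'}\Pr_y(X_j=x')\,dy=1$. The construction also commutes with
coordinate reflections, so the integral does not depend on $v$.

Averaging \eqref{eq:path} over $\alpha$ and integrating over $y$ now gives
$\int E_\alpha Q_\alpha^2\,\rho\le C(S_V/I_H)\cA_n\le C\cA_n$. By \eqref{eq:hatvar},
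$E_{\hat\pi}(\phi-\bar F)^2$ is bounded by the right side of \eqref{eq:goal}.

\medskip\noindent
{\it Step 4: coordinate moves control the corners.}
By \eqref{eq:hat}, it remains to handle the points where $\Gamma$ is large. Put $\psi=\phi-\bar F$. We
claim that, for a universal constant $C_1$,
\begin{equation}\label{eq:hardy}
E_\pi(\psi^2\Gamma)\le C_1\big(\cC+E_\pi\psi^2\big).
\end{equation}
By homogeneity assume $E_\pi\psi^2=1$. Let $X$ have law $\mu=\psi^2\pi$, put $m=8n$, and let $Y=X+mz$.
Convexity at $Y$ gives
\[
E_\mu\Gamma=E\{V(Y)-V(X)\}\le mE\{g(Y)\cdot z\}\le8\Big(\sum_iE\big[E(z_i\mid Y)^2\big]\Big)^{1/2}.
\]
Conditioning also on the signs $z_j$, $j\ne i$, can only increase the $i$-th summand. That summand is
therefore at most
\[
\frac12\sum_x\frac{\{\mu(x-me_i)-\mu(x+me_i)\}^2}{\mu(x-me_i)+\mu(x+me_i)}
\le\sum_x\Big\{\sqrt{\mu(x+2me_i)}-\sqrt{\mu(x)}\Big\}^2 ,
\]
where $0/0=0$. Label the two points in each term on the right as $x,x'$, with $V(x')\le V(x)$.
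Convexity at $x$ gives $0\le V(x)-V(x')\le2m|g_i(x)|\le16$. Consequently
\[
\big|\sqrt{\mu(x')}-\sqrt{\mu(x)}\big|
\le\sqrt{\pi(x')}\,|\psi(x')-\psi(x)|+Cm|g_i(x)|\sqrt{\mu(x)} .
\]
Each point plays the role of $x$ at most twice for each $i$. After squaring and summing, the first terms
contribute at most $C\,\cC_{16n}\le C\,\cC$, and the second terms at most $Cm^2E_\mu|g|^2\le C$. Thus
$E_\mu\Gamma\le C(\cC+1)^{1/2}$, which proves \eqref{eq:hardy}.

Now split according to whether $\Gamma\le2C_1$. By \eqref{eq:hat} and \eqref{eq:hardy},
\[
E_\pi\psi^2\le CE_{\hat\pi}\psi^2+\frac{E_\pi(\psi^2\Gamma)}{2C_1}
\le CE_{\hat\pi}\psi^2+\tfrac12\,\cC+\tfrac12E_\pi\psi^2 .
\]
Hence
\begin{equation}\label{eq:back}
\Var_\pi\phi\le E_\pi\psi^2\le CE_{\hat\pi}\psi^2+\cC ,
\end{equation}
and \eqref{eq:goal} follows.

\medskip\noindent
{\it Step 5: conclusion.}
For $Y\sim\bar\pi$, integration by parts gives $k=E\{(Y-EY)\cdot\nabla V(Y)\}\le\sigma\sqrt k\,\Lambda$.
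So $C_P(\bar\pi)\ge\sigma^2\ge kN^2$. Average \eqref{eq:goal} over the integers $n\in[N/2,N]$ and use
\eqref{eq:form}. The result is
\[
\Var_\pi\phi\le C\Big\{\frac{C_P(\bar\pi)}{N^2}+k\Big\}\cE(\phi)\le\frac{C\,C_P(\bar\pi)}{N^2}\,\cE(\phi),
\]
which is the lower bound on the gap.

For \eqref{eq:nn}, take $n=1$. The probability bound $2/9$ in Step 3 gives
$Q_\alpha(y)^2\le9\Var_{\nu_{y,\alpha}}\phi$. Now combine \eqref{eq:local}, \eqref{eq:hatvar} and
\eqref{eq:back}.

For the upper bound on the gap, let $X\sim\pi$, let $v$ be a unit vector, and put $t=E(v\cdot X)$. By
convexity, \eqref{eq:SI}, \eqref{eq:facts} and the Cauchy--Schwarz inequality,
\[
\Var(v\cdot Y)\le\frac{S_V}{I_V}\,E\big[(v\cdot X-t+v\cdot U)^2e^{-g(X)\cdot U}\big]
\le C\{\Var(v\cdot X)+1\}.
\]
Also $\Var X_1\ge c$, because neighbouring masses differ by a factor of at most $e$. Hence some unit
vector $v$ has $\Var(v\cdot X)\ge c\sigma^2$. The function $\phi(x)=v\cdot x$ satisfies
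$\cE(\phi)\le N^2/2$, and its truncations give the bound.
\end{proof}

\subsection{Uniform distributions on convex bodies}

Suppose that $rB\subset K\subset RB$, and let $\|y\|_K=\inf\{t>0:y\in tK\}$. Following the idea of
Applegate and Kannan \cite{AK}, we soften the boundary by using the potential
\[
V_K(y)=2k\,(\|y\|_K-1)_+ .
\]
It is convex and $2k/r$-Lipschitz. If $\tau$ is exponential with rate $2k$, then
$e^{-V_K(y)}=\Pr\{y\in(1+\tau)K\}$. Hence
\begin{equation}\label{eq:IK}
I_{V_K}=\vol(K)\,E(1+\tau)^k\le2\vol(K).
\end{equation}
It also follows that $\bar\pi$ is the law of $(1+\tau')Y_0$. Here $Y_0$ is uniform on $K$, and $\tau'$ is
independent of $Y_0$ with density proportional to $(1+t)^ke^{-2kt}$ on $t>0$.

\begin{corollary}\label{cor:body}
Let $r\ge2k$, and run Algorithm \ref{algo:tmcmc} with $V=V_K$ and $N=\lfloor r/2k\rfloor$. Then
$\pi(K)\ge1/8$, the conditional law $\pi(\cdot\mid K)$ is uniform on $K\cap\Z^k$, and
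\[
\gap(P)^{-1}\le Ck^2R^2/r^2 .
\]
The lazy chain $(I+P)/2$ started at the origin is within $\delta$ of $\pi$ in total variation after
$Ck^2(R/r)^2\{k\log R+\log(1/\delta)\}$ steps.
\end{corollary}

\begin{proof}
By Theorem \ref{thm:count}, \eqref{eq:SI} and \eqref{eq:IK}, $\pi(K)\ge3/(8e)>1/8$. The variable $\tau'$ is
stochastically smaller than an exponential variable with rate $k$. So \eqref{eq:milman} gives
$C_P(\bar\pi)\le CE_{\bar\pi}|Y|^2\le CR^2$, and Theorem \ref{thm:gap} gives the gap. After $t$ lazy steps
the distance to $\pi$ is at most $\pi(0)^{-1/2}e^{-t\gap(P)/2}$, and $1/\pi(0)=S_{V_K}\le2e(2R)^k$.
\end{proof}

\section{Query complexity of sampling when the inscribed ball is small}
\label{sec:query}

We now consider arbitrary randomized algorithms. Such an algorithm knows $k,r,R$, may ask whether any
point of $\R^k$ belongs to $K$, and returns a lattice point. Its error is the total variation distance
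between its output and the uniform law on $K\cap\Z^k$.

\begin{theorem}\label{thm:query}
There is a universal $C_0\ge4$ such that the following hold for $C_0\sqrt k\le r\le k$, with
$a=k^2/r^2$.
\begin{itemize}
\item[(i)] For $0<\delta<1/2$, some algorithm has error at most $\delta$ on every convex body with
$rB\subset K\subset RB$, and uses $e^{Ca}\,\mathrm{poly}(k,R/r,1/\delta)$ queries.
\item[(ii)] Every algorithm using at most $q$ queries has error at least $1-(q+3)e^{-a/384}$ on some
convex body with $rB\subset K\subset2rB$.
\end{itemize}
\end{theorem}

Part (i) uses rounding and rejection, in the spirit of \cite{KV}. We have not proved the same bound for
Algorithm \ref{algo:tmcmc} itself when $r<2k$.

\subsection{Proof of the upper bound}

We first bound $G(K)$ from below. Since $k\ge16$ and $a\le k/16$, the number $\theta=1-(3a+1)/k$ is at
least $3/4$. Put $W(y)=2k(\|y\|_K-\theta)_+$. As in \eqref{eq:IK},
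$I_W=\vol(K)E(\theta+\tau)^k\le3\theta^k\vol(K)$. Applying \eqref{eq:SI} to $2W$ and to $W$ gives
\[
S_{2W}\ge e^{-2a}\theta^k\vol(K),\qquad S_W\le3e^{4a}\theta^k\vol(K).
\]
Outside $K$ we have $W\ge6a+2$. Also $\theta^k\ge e^{-4(3a+1)/3}$. Therefore
\begin{equation}\label{eq:lowcount}
G(K)\ge S_{2W}-e^{-6a-2}S_W\ge\tfrac12e^{-2a}\theta^k\vol(K)\ge\tfrac18e^{-6a}\vol(K).
\end{equation}
Now take $V=V_K$. By Lemma \ref{lem:key}, \eqref{eq:IK} and \eqref{eq:lowcount},
\[
\sum_{x\in K\cap\Z^k}w(x)^{-2}\le S_V\,E_\pi e^{\Gamma_1}\le2e^{12a}\vol(K)\le16e^{18a}G(K).
\]
So the average of $1/w$ over $K\cap\Z^k$ is at most $4e^{9a}$. Put $M=\lceil8e^{9a}/\delta\rceil$.

\begin{algo}[Rounding and rejection]
Repeat the following round until a point is returned.
\begin{enumerate}
\item Draw $Y\sim\bar\pi$ and round it to the nearest lattice point $x$. If $x\notin K$, start a new round.
\item Test whether $x+U\in(1+\tau)K$, with fresh $U$ and $\tau$ each time, until a test succeeds or $M$
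tests have been made. Let $T$ be the number of tests.
\item Return $x$ with probability $T/M$.
\end{enumerate}
\end{algo}

Each test succeeds with probability $w(x)$, so $ET=\{1-(1-w(x))^M\}/w(x)$. A round therefore returns a
given $x\in K\cap\Z^k$ with probability
\[
\frac{1-(1-w(x))^M}{MI_V}.
\]
Since $(1-w)^M\le1/(Mw)$, the average of $(1-w)^M$ over $K\cap\Z^k$ is at most $\delta/2$. Thus the output
is within $\delta/2$ of uniform. By \eqref{eq:IK} and \eqref{eq:lowcount}, each round succeeds with
probability at least $c\delta e^{-15a}$. Stopping after $C\delta^{-1}e^{15a}\log(1/\delta)$ rounds adds at
most $\delta/4$ to the error.

A draw from $\bar\pi$ requires one uniform point of $K$. Hit-and-run supplies such a point, with error
$\delta'$, using $\mathrm{poly}(k,R/r,\log(1/\delta'))$ queries \cite{LV}. Taking $\delta'$ to be
$\delta/4$ divided by the number of rounds proves (i). \qed

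\subsection{Proof of the lower bound}

Consider two balls whose centres differ by half a sign vector. Their union need not be convex, but we
shall see that its lattice points are exactly those of a convex body. The second ball can hold almost all
of these points and yet be hard to find.

We may assume $a\ge384$, since otherwise there is nothing to prove. Taking $C_0$ large then makes $k$
large and $\beta=k/(4r^2)$ small.

\medskip\noindent
{\it Choice of the radius.}
For $u\in\{0,\frac12\}$ put
\[
G_u(t)=\#\{x\in\Z^k:|x-(u,\ldots,u)|^2\le t\},\qquad\vartheta_u=\sum_{j\in\Z}e^{-\beta(j-u)^2}.
\]
Then $\int_0^\infty\beta e^{-\beta t}G_u(t)\,dt=\vartheta_u^k$. Poisson summation gives
$\vartheta_{1/2}/\vartheta_0=1+O(e^{-1/\beta})\ge e^{-\beta/16}$.

The function $\beta e^{-\beta t}G_{1/2}(t)/\vartheta_{1/2}^k$ is the density of
$T=\xi_1^2+\cdots+\xi_k^2+\zeta$. Here the summands are independent, $\zeta$ is exponential with rate
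$\beta$, and $\xi_i$ has mass proportional to $e^{-\beta\xi^2}$ on $\Z+\frac12$. As $\beta\to0$, Riemann
sums give $2\beta E\xi_i^2\to1$ and $\beta^2E\xi_i^4=O(1)$. So $ET/r^2$ is as close to $2$ as we wish, and
$\Var T\le Cr^4/k$. It follows that $T-k/8$ lies in $J=[\frac32r^2,3r^2]$ with probability at least $1/2$.
Hence
\[
\int_J\beta e^{-\beta t}G_{1/2}(t+k/8)\,dt\ge\tfrac12e^{\beta k/8}\vartheta_{1/2}^k
\ge\tfrac12e^{\beta k/16}\int_J\beta e^{-\beta t}G_0(t)\,dt .
\]
We may therefore fix $t\in J$ with
\begin{equation}\label{eq:gain}
G_{1/2}(t+k/8)\ge\tfrac12e^{a/64}G_0(t).
\end{equation}

\medskip\noindent
{\it The bodies.}
For $v\in\{-1,1\}^k$, and also for $v=0$, define
\begin{align*}
A_v&=\{x\in\Z^k:\ |x|^2-(v\cdot x-k/8)_+\le t\},\\
K_v&=\{y\in2rB:\ x\cdot(y-x)\le-1\ \text{ for all }x\in\Z^k\setminus A_v\}.
\end{align*}
For a sign vector $v$, the set $A_v$ is the union of $A_0$ and $\{x\in\Z^k:|x-v/2|^2\le t+k/8\}$. Thus
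$A_v\subset2rB$ and $K_0\subset K_v$. By \eqref{eq:gain},
\begin{equation}\label{eq:ratio}
\#A_0/\#A_v\le2e^{-a/64}.
\end{equation}
Each $K_v$ is convex. It contains $rB$, because every $x\notin A_v$ has $|x|^2>\frac32r^2$ and hence
$|x|(r-|x|)\le-1$.

We claim that $K_v\cap\Z^k=A_v$. A lattice point outside $A_v$ violates its own constraint. Conversely,
let $y\in A_v$ and $x\in\Z^k\setminus A_v$. Since $y-x$ has integer coordinates,
\[
|y|^2-|x|^2<(v\cdot y-k/8)_+-(v\cdot x-k/8)_+\le\sum_i|y_i-x_i|\le|y-x|^2 .
\]
This says that the integer $x\cdot(y-x)$ is negative, and the claim follows.

\medskip\noindent
{\it The second ball is hidden.}
Let $v$ be a uniform sign vector. Fix a lattice point $x\notin A_0$ and put $u=|x|^2-t>0$. By Hoeffding's
inequality and $k/8\le t\le3r^2$,
\begin{equation}\label{eq:hide}
\Pr(x\in A_v)=\Pr(v\cdot x\ge u+k/8)\le\exp\Big\{-\frac{(u+k/8)^2}{2(u+t)}\Big\}
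\le e^{-k^2/(128t)}\le e^{-a/384}.
\end{equation}
Now fix any real point $y\notin K_0$. Either $y\notin2rB$, or $y$ violates the constraint of some
$x\notin A_0$, which we choose independently of $v$. In the second case $y\in K_v$ forces $x\in A_v$. In
both cases \eqref{eq:hide} gives $\Pr(y\in K_v)\le e^{-a/384}$.

Run the algorithm on $K_0$. Its queries and its output form at most $q+1$ points, all independent of $v$.
With probability at least $1-(q+1)e^{-a/384}$, none of them lies in $K_v\setminus K_0$. On that event the
run on $K_v$ with the same random choices is identical, and its output is not in $A_v\setminus A_0$.

Hence, for some $v$, the output on $K_v$ lies in $A_v\setminus A_0$ with probability at most
$(q+1)e^{-a/384}$. By \eqref{eq:ratio} the uniform law gives that set mass at least $1-2e^{-a/64}$. This
proves (ii). \qed

\section{Comparison of lattice TMCMC with other samplers}
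\label{sec:compare}

Walks that change one coordinate of a grid point go back to Dyer, Frieze and Kannan \cite{DFK}. Their
analyses for log-concave targets \cite{AK,FKP} use a grid on whose cells the density is nearly constant.
For a general $\Lambda$-Lipschitz potential this means $\Lambda=O(k^{-1/2})$. Inequality \eqref{eq:nn}
needs only $\Lambda\le1$, so it allows a grid coarser by a factor $\sqrt k$.

Both kinds of move in Algorithm \ref{algo:tmcmc} are needed. With sign moves alone the chain is reducible
for $k\ge2$, as DB observed. With coordinate moves alone and the same $\e$, the linear test function of
Step 5 gives a gap of at most $CN^2/(k\sigma^2)$. The block move thus improves the gap by a factor of at
least $ck/\log(k+1)$ on every target covered by Theorem \ref{thm:gap}.

The bound $k^2R^2/r^2$ in Corollary \ref{cor:body} has the same order as the classical bound for the
continuous ball walk from a warm start \cite{KLS}. That analysis also replaces worst-case acceptance by
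average acceptance. For continuous bodies, Kook and Vempala \cite{KookV} bound the inverse gaps of
hit-and-run and coordinate hit-and-run by $Ck^2C_P/r^2$ and $Ck^3C_P/r^2$, where $C_P$ is the Poincar\'e
constant of the uniform law. Theorem \ref{thm:gap} gives $Ck^2C_P(\bar\pi)/r^2$ for a chain that never
leaves the lattice.

Special structure can beat the threshold of Theorem \ref{thm:query}. Discrete Gaussians, for example, can
be sampled on much coarser lattices \cite{GPV,Barvinok}. Those methods use the quadratic form of the
potential and do not apply to general convex bodies.

\section{Examples and other lattices}
\label{sec:examples}

\begin{itemize}
\item[(i)] For the cube $K=[0,n]^k$ with $n$ an integer, $s=2k/n$ and
$G(K)/\vol(K)=(1+1/n)^k\ge1+s/2$. So the first-order error in Theorem \ref{thm:count} is sharp up to a
constant. An inscribed radius of order $k$ is necessary for the volume to approximate the count of every
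body.
\item[(ii)] For $f(x)=\exp(-t\sum_i|x_i|)$ we have $s=t\sqrt k$, and the ratio of sum to integral is
$\{(t/2)\coth(t/2)\}^k$. With $s$ fixed this tends to $e^{s^2/12}$ as $k\to\infty$. So the exponent $s^2$ in
Theorem \ref{thm:count} is also of the right order.
\item[(iii)] The $d\times d$ matrices of operator norm at most $T$ form a convex body with $k=d^2$, $r=T$
and $R=T\sqrt d$. It is not a polytope for $d\ge2$. When $T\ge2d^2$, its volume counts the integer matrices
in it with relative error at most $5d^2/T$, and Corollary \ref{cor:body} samples them.
\end{itemize}

The counting argument extends to every lattice, once the sign vector is replaced by a suitable random
lattice vector.

\begin{theorem}
Let $\cL\subset\R^k$ be a lattice with a basis $b_1,\ldots,b_k$ whose Gram--Schmidt vectors
$\tilde b_1,\ldots,\tilde b_k$ have length at most $\ell$. Let $K$ be a convex body with
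$s=\surf(K)/\vol(K)<1/(2\ell)$. Then
\[
1-\frac{\ell s}2\le\frac{\#(K\cap\cL)\,\det\cL}{\vol(K)}\le\frac1{1-2\ell s}.
\]
\end{theorem}

\begin{proof}
We construct $Z=\sum_im_ib_i$ by randomized nearest-plane rounding, a device also used in \cite{GPV}. First
choose the parities of the $m_i$ uniformly. Then choose $m_k,\ldots,m_1$ in turn. At stage $i$, the possible
components of $Z$ along $\tilde b_i$ form an arithmetic progression with spacing at most $2\ell$. Choose
between the two values that bracket zero, so that the conditional mean is zero. Finally multiply $Z$ by an
independent random sign.

The vector $Z$ is bounded, symmetric and uniform modulo $2\cL$. Hoeffding's lemma gives
$Ee^{v\cdot Z}\le e^{\ell^2|v|^2/2}$.

Let $U'=\sum_{j\ge1}2^{-j}Z_j$, where the $Z_j$ are independent copies of $Z$. For each nonzero $h$ in the
dual lattice $\cL^*$ there is a $j\ge1$ with $2^{-j}h\in\frac12\cL^*\setminus\cL^*$. The $j$-th factor in the
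Fourier coefficient of $U'$ at $h$ then vanishes. So $U'$ is uniform modulo $\cL$. By convexity,
$EV(x+U')\le EV(x+Z)$.

Let $S_V$ and $\pi$ now refer to $\cL$, and repeat the proof of Lemma \ref{lem:key} with $Z$ and $U'$ in place
of $z$ and $U$. This gives
\[
S_V\det\cL\le I_V\,E_\pi e^{2\ell^2|g|^2}.
\]
For $V=\dist(\cdot,K)/(2\ell)$ the expectation is at most $1+p$, where $p=1-\pi(K)$. As in the proof of Theorem
\ref{thm:count},
\[
\#(K\cap\cL)\det\cL\le I_V\le\vol(K)/(1-2\ell s).
\]

The lower bound follows the classical argument for \eqref{eq:bhw}. The boxes with edges $\tilde b_i$ centred
at the points of $\cL$ tile $\R^k$. If the centre of a box is outside $K$, then $K$ fills at most half of that
box. Hadwiger's inequality \cite{Hadwiger} states that a subset of the unit cube with volume $t$ has relative
perimeter at least $4t(1-t)$. After rescaling, the volume of $K$ in such a box is at most $\ell/2$ times the
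area of $\partial K$ in the interior of the box. Summing over all boxes gives
$\vol(K)\le\#(K\cap\cL)\det\cL+(\ell/2)\surf(K)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AK} Applegate, D. and Kannan, R. (1991). Sampling and integration of near log-concave functions.
{\it Proc. 23rd ACM STOC}, 156--163.

\bibitem{Barvinok} Barvinok, A. (2022). Computing the theta function. arXiv:2208.05405.

\bibitem{BHW} Bokowski, J., Hadwiger, H. and Wills, J. M. (1972). Eine Ungleichung zwischen Volumen,
Oberfl\"ache und Gitterpunktanzahl konvexer K\"orper im $n$-dimensionalen euklidischen Raum.
{\it Math. Z.} 127, 363--364.

\bibitem{Crooks} Crooks, G. E. (1999). Entropy production fluctuation theorem and the nonequilibrium work
relation for free energy differences. {\it Phys. Rev. E} 60, 2721--2726.

\bibitem{DB} Dutta, S. and Bhattacharya, S. (2013). Supplement to ``Markov chain Monte Carlo based on
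deterministic transformations''. arXiv:1306.6684. Main article: arXiv:1106.5850.

\bibitem{DFK} Dyer, M., Frieze, A. and Kannan, R. (1991). A random polynomial-time algorithm for
approximating the volume of convex bodies. {\it J. ACM} 38, 1--17.

\bibitem{FKP} Frieze, A., Kannan, R. and Polson, N. (1994). Sampling from log-concave distributions.
{\it Ann. Appl. Probab.} 4, 812--837.

\bibitem{GPV} Gentry, C., Peikert, C. and Vaikuntanathan, V. (2008). Trapdoors for hard lattices and new
cryptographic constructions. {\it Proc. 40th ACM STOC}, 197--206.

\bibitem{Hadwiger} Hadwiger, H. (1972). Gitterperiodische Punktmengen und Isoperimetrie.
{\it Monatsh. Math.} 76, 410--418.

\bibitem{IYZ} Iglesias, D., Yepes Nicol\'as, J. and Zvavitch, A. (2020). Brunn--Minkowski type inequalities
for the lattice point enumerator. {\it Adv. Math.} 370, 107193.

\bibitem{KLS} Kannan, R., Lov\'asz, L. and Simonovits, M. (1997). Random walks and an $O^*(n^5)$ volume
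algorithm for convex bodies. {\it Random Structures Algorithms} 11, 1--50.

\bibitem{KV} Kannan, R. and Vempala, S. (1997). Sampling lattice points. {\it Proc. 29th ACM STOC}, 696--700.

\bibitem{Klartag} Klartag, B. (2023). Logarithmic bounds for isoperimetry and slices of convex sets.
{\it Ars Inveniendi Analytica}, Paper 4.

\bibitem{KookV} Kook, Y. and Vempala, S. (2026). Spectral gaps of hit-and-run and coordinate hit-and-run.
arXiv:2608.16878.

\bibitem{LV} Lov\'asz, L. and Vempala, S. (2006). Hit-and-run from a corner. {\it SIAM J. Comput.} 35,
985--1005.

\bibitem{Milman} Milman, E. (2009). On the role of convexity in isoperimetry, spectral gap and
concentration. {\it Invent. Math.} 177, 1--43.

\end{thebibliography}
\end{document}
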